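# The price of recurrence in recursive principal components analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursive PCA network stores the past of a stationary input in $m$ neurons and reads it back as a stack. We ask how much accuracy is lost by comparison with ordinary PCA of the entire discounted past, which obeys no recurrence. The loss has two sources, which behave differently. The architecture costs an absolute constant: for every stationary input, every input dimension and every gain $\alpha$, some network with exactly $m$ neurons has at most 60 times the error of PCA. The solutions that Oja's rule seeks have a worst-case factor of exactly $1/(1-\alpha)$. On a train of pulses, the only solution of a large network is a delay line that approaches this factor, while the best network of the same size is asymptotically within $27/8$ of PCA.

*Keywords:* Recursive PCA; Linear autoencoder; Time series; Invariant subspace; Restricted invertibility

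## 1. Introduction

A recurrent network compresses its past under a severe constraint. It sees each input once, and it cannot recover what it has discarded. Principal components analysis (PCA) of the whole history is free of this constraint, since it may consult the complete record at every step.

Voegtlin (2005) introduced a network that invites a comparison between the two. It is linear, it is trained with Oja's (1989) rule, and it returns past inputs in reverse order. He proved that its one-step error is proportional to a geometrically discounted sum of errors over the whole past. He also observed that learning does not always minimize this sum, and his simulations suggested that the discrepancy fades in large networks. This leaves open how good the minimum itself is.

Several earlier results bear on the question. For a finite set of sequences, a linear recurrent autoencoder is exact when its size equals the rank of the matrix of histories (Sperduti, 2006; Carta, Sperduti, & Bacciu, 2020). For lossy compression, two bounds can be extracted from other fields if complex weights are allowed.

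- For scalar input, the width theorem of Fisher and Micchelli (1980) gives a network within a factor $1/(1-\alpha)$ of PCA, where $\alpha$ is the discount.
- Column selection, applied to the Fourier components of the input, gives a factor $m+1$ with $m$ neurons (Deshpande, Rademacher, Vempala, & Wang, 2006), or a factor 2 with $2m$ neurons (Guruswami & Sinop, 2012).

The factors $1/(1-\alpha)$ and $m+1$ diverge for large networks with long memories. Doubling the size is also a substantial concession, since errors commonly decay geometrically with $m$.

In the operator norm, shift structure can be imposed on a low-rank approximation at no cost (Adamyan, Arov, & Krein, 1971; Treil & Volberg, 1994; see Kapralov, Musco, & Sheth, 2025, for recent work on finite Hankel matrices). However, these results do not compare a mean-squared error with that of PCA at equal dimension.

In this paper, we prove a bound that depends on neither the size, the discount nor the input, and that uses no additional neuron. We then show that the solutions of Recursive PCA admit no such bound.

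## 2. The network and two benchmarks

Let $(\mathbf x_t)_{t\in\mathbb Z}$ be a zero-mean, second-order stationary series in $\mathbb R^n$. Fix $0<\alpha<1$ and put $\rho=\sqrt\alpha$. We write $\langle\cdot\rangle$ for expectations, $(\cdot,\cdot)$ for inner products and $\mathrm T$ for adjoints.

A *network* is a real $m\times(n+m)$ matrix $W=[W_x,W_y]$ with orthonormal rows. Its stationary state satisfies

$$\mathbf y_t=W\mathbf z_t,\qquad \mathbf z_t=[\mathbf x_t;\rho\,\mathbf y_{t-1}].$$

Applying $W^{\mathrm T}$ repeatedly to $\mathbf y_t$ gives the reconstructions $\bar{\mathbf x}_{t-k}=\rho^{-k}W_x^{\mathrm T}(W_y^{\mathrm T})^k\mathbf y_t$. The objective error and the contextual error are

$$E=\langle\|\mathbf z_t-W^{\mathrm T}W\mathbf z_t\|^2\rangle,\qquad E_\alpha=\sum_{k\ge0}\alpha^k\langle\|\mathbf x_{t-k}-\bar{\mathbf x}_{t-k}\|^2\rangle .$$

They satisfy $E=(1-\alpha)E_\alpha$ (Voegtlin, 2005, Theorem 2). A network is a *solution of Recursive PCA* if its rows span a principal $m$-dimensional subspace of the covariance $\Sigma$ of $\mathbf z_t$. Note that $\Sigma$ depends on $W$.

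The *context vector* is

$$\mathbf c_t=(\mathbf x_t,\rho\,\mathbf x_{t-1},\rho^2\mathbf x_{t-2},\dots)\in\ell^2=\ell^2(\mathbb N;\mathbb R^n).$$

Its covariance $K$ has finite trace, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Definition.** The *PCA error* and the *recurrent error* are

$$D_m=\sum_{j>m}\lambda_j,\qquad R_m=\min_W E_\alpha(W).$$

When $D_m>0$, we call $R_m/D_m$ the *price of recurrence*.

The minimum exists by compactness. The number $D_m$ is the least contextual error of any code of $m$ real numbers that is read out linearly. The encoder may be an arbitrary function of the whole past, and each lag may have its own read-out. In particular, $D_m\le R_m$.

Section 3 bounds the price of recurrence, and Section 4 studies the solutions of Recursive PCA. The longer proofs are in the appendices.

## 3. The price of recurrence

### 3.1. An absolute bound

**Theorem 1.** *For every stationary input, all $n,m\ge1$ and all $0<\alpha<1$,*

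$$D_m\le R_m\le\min\Big\{60,\frac1{1-\alpha}\Big\}\,D_m .$$

**Proof.** See Appendix A. □

Section 4.2 shows that the bound is optimal for $\alpha\le1/2$, and that 60 cannot be replaced by a number smaller than $e$.

### 3.2. What a network forgets

Let $S$ be the shift $(f_0,f_1,\dots)\mapsto(0,f_0,f_1,\dots)$ on $\ell^2$. Since $S^{\mathrm T}\mathbf c_t=\rho\,\mathbf c_{t-1}$, stationarity gives

$$S^{\mathrm T}KS=\alpha K. \tag{1}$$

To each network we associate the decoder $F:\mathbb R^m\to\ell^2$, defined by $(Fy)_k=W_x^{\mathrm T}(W_y^{\mathrm T})^ky$. Then

$$\mathbf y_t=F^{\mathrm T}\mathbf c_t,\qquad E_\alpha=\langle\|\mathbf c_t-F\mathbf y_t\|^2\rangle,\qquad S^{\mathrm T}F=FW_y^{\mathrm T}. \tag{2}$$

Since $W^{\mathrm T}$ is an isometry, a telescoping sum gives

$$\|Fy\|^2=\|y\|^2-\lim_k\|(W_y^{\mathrm T})^ky\|^2 . \tag{3}$$

Call a closed subspace $\mathcal N\subset\ell^2$ *invariant* if $S\mathcal N\subset\mathcal N$, and let $P_{\mathcal N}$ be the orthogonal projection onto it.

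**Lemma 1.** *$R_m$ is the minimum of $\operatorname{tr}(KP_{\mathcal N})$ over invariant subspaces of codimension at most $m$, or equivalently exactly $m$. For such a subspace, $\mathcal N\ominus S\mathcal N$ has an orthonormal basis $\theta_1,\dots,\theta_n$, and*

$$(1-\alpha)\operatorname{tr}(KP_{\mathcal N})=\sum_{i=1}^n(K\theta_i,\theta_i). \tag{4}$$

**Proof.** The codimension of $S\mathcal N$ exceeds that of $\mathcal N$ by $n$. Since $\bigcap_kS^k\mathcal N=\{0\}$, the vectors $S^k\theta_i$ form an orthonormal basis of $\mathcal N$. Thus (4) follows from (1).

Given a network, (2) shows that $\mathcal N=(\operatorname{range}F)^\perp$ is invariant and that $E_\alpha\ge\operatorname{tr}(KP_{\mathcal N})$.

Conversely, let $\mathcal N$ be invariant. A hyperplane of $\mathcal N$ containing $S\mathcal N$ is invariant too, so we can raise the codimension to $m$ without increasing the trace. Take an isometry $F$ from $\mathbb R^m$ onto $\mathcal N^\perp$, and put $W_x^{\mathrm T}y=(Fy)_0$ and $W_y^{\mathrm T}=F^{\mathrm T}S^{\mathrm T}F$. Then $S^{\mathrm T}F=FW_y^{\mathrm T}$ and $\|W^{\mathrm T}y\|=\|y\|$. Hence $W$ is a network with decoder $F$, and $E_\alpha=\operatorname{tr}(KP_{\mathcal N})$. □

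Thus PCA may forget any subspace of codimension $m$, while a network must forget an invariant one. Without stationarity, the price of this restriction can be infinite. If the context always consisted of a single pulse at lag $m$, one principal component would reconstruct it exactly, but no network of size $m$ would.

For $n=1$, identify $\ell^2$ with the functions in the Hardy space $H^2$ that have real coefficients. The invariant subspaces of codimension $m$ are then the spaces $BH^2$, where $B$ is a real Blaschke product of degree $m$. Theorem 1 therefore has the following consequence. Let $\mu$ be a finite positive measure on the circle $|\zeta|=\rho$, symmetric under conjugation. If $\lambda_j$ are the eigenvalues of the form $\int|f|^2d\mu$ on $H^2$, then

$$\sum_{j>m}\lambda_j\;\le\;\frac1{1-\rho^2}\min_{\deg B=m}\int|B|^2d\mu\;\le\;60\sum_{j>m}\lambda_j .$$

### 3.3. Outline of the argument

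We average the projection discarded by PCA over about $1/(1-\alpha)$ time shifts. The average $X$ is inexpensive to forget recurrently, but it is no longer a projection. Rounding its eigenvalues may leave more than $m$ dimensions to remember.

The defect $X-X^2$ measures the failure to be a projection. We decompose it into vectors concentrated in frequency, which are also inexpensive to forget. A restricted invertibility theorem then selects enough of these vectors to remove every excess dimension.

## 4. The price of the learning rule

### 4.1. A bound for every solution

**Theorem 2.** *Every solution of Recursive PCA satisfies $E_\alpha\le D_m/(1-\alpha)$.*

**Proof.** Let $F_+[x;y]$ be the sequence that begins with $x$ and continues with $Fy$. By (2), $\Sigma=F_+^{\mathrm T}KF_+$. By (3), $F_+$ is a contraction, so the $j$th eigenvalue of $\Sigma$ is at most $\lambda_j$. At a solution, $E$ is the sum of the last $n$ eigenvalues of $\Sigma$. Hence $E\le D_m$. □

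### 4.2. A train of pulses

Put $N=m+1$, and let $t_0$ be uniform on $\{0,\dots,2N-1\}$. The *alternating pulse train* is the scalar input

$$x_t=\begin{cases}(-1)^j\sqrt N&\text{if }t=t_0+jN,\ j\in\mathbb Z,\\0&\text{otherwise.}\end{cases}$$

It is bounded, stationary and ergodic, with mean zero. Define

$$\kappa(\alpha)=\frac1{(1-\alpha)\max_{j\in\mathbb N}(j+1)\alpha^j}.$$

**Theorem 3.** *Fix $0<\alpha<1$, and drive the network of size $m$ with the alternating pulse train of spacing $m+1$.*

*(a) The best network satisfies*

$$\kappa(\alpha)\le\liminf_{m\to\infty}\frac{R_m}{D_m}\le\limsup_{m\to\infty}\frac{R_m}{D_m}\le\frac{27}8 .$$

*(b) For all large $m$, Recursive PCA has exactly one solution, up to an orthogonal change of state coordinates. It is the delay line $\mathbf y_t=(x_t,\rho x_{t-1},\dots,\rho^{m-1}x_{t-m+1})$, and*

$$\frac{E_\alpha}{D_m}=\frac{1-\alpha^{m+1}}{1-\alpha}.$$

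**Proof.** See Appendix B. □

We have $\kappa(\alpha)=1/(1-\alpha)$ for $\alpha\le1/2$, and $\kappa(\alpha)\to e$ as $\alpha\to1$. Theorems 1–3 therefore give the following suprema over all inputs and sizes.

| Error relative to PCA | $\alpha\le1/2$ | $\alpha>1/2$ |
|---|---|---|
| Best network | $1/(1-\alpha)$ | between $\kappa(\alpha)$ and $\min\{60,1/(1-\alpha)\}$ |
| Solutions of Recursive PCA | $1/(1-\alpha)$ | $1/(1-\alpha)$ |

At $\alpha=0.99$, a gain used in Voegtlin's simulations, the solution in Theorem 3 eventually has more than 29 times the error of the best network. A different initialization cannot lead to a better solution, since there is no other. The input here depends on $m$. The example thus leaves room for improvement with size on a fixed input, but shows that such improvement cannot be uniform in the input.

## 5. Conclusion

Comparing Recursive PCA with PCA of the entire discounted past separates the cost of the architecture from the cost of the learning rule:

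- A linear stack with orthonormal, tied weights comes within a factor 60 of every linearly decoded representation of the same dimension.
- The worst-case factor for solutions of Recursive PCA is exactly $1/(1-\alpha)$.
- The worst-case ratio between a solution and the best network of the same size lies between $8/(27(1-\alpha))$ and $1/(1-\alpha)$.

We have not determined the optimal absolute constant, which lies between $e$ and 60. Moreover, Theorem 1 is an existence result. Whether a local learning rule can achieve a constant factor remains open.

## Appendix A. Proof of Theorem 1

### A.1. Notations

Let $\mathcal H$ be the real Hilbert space spanned by the random variables $x_t^i$, with covariance as inner product. By stationarity, $Ux^i_t=x^i_{t+1}$ defines an orthogonal operator on $\mathcal H$. We write $vv^{\mathrm T}$ for the operator $h\mapsto(v,h)v$. An operator inequality *on a subspace* means an inequality between quadratic forms restricted to that subspace.

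Define $J:\ell^2\to\mathcal H$ by $Jf=(f,\mathbf c_0)$. Then $K=J^{\mathrm T}J$ and $JS=\rho U^{-1}J$. The operator

$$G=JJ^{\mathrm T}=\sum_{k\ge0}\sum_{i=1}^n\alpha^k x^i_{-k}(x^i_{-k})^{\mathrm T}$$

has the same nonzero eigenvalues as $K$, and satisfies $\alpha U^{-1}GU\le G$. Hence, for bounded $Q\ge0$ and $k\ge0$,

$$\operatorname{tr}(GU^kQU^{-k})\le\alpha^{-k}\operatorname{tr}(GQ). \tag{A1}$$

For such $Q$, put

$$Y(Q)=\sum_{k\ge0}\alpha^kU^kQU^{-k}.$$

Let $P$ project onto the orthogonal complement of $m$ leading eigenvectors of $G$, with $P=0$ if $\dim\mathcal H\le m$. Then $P$ commutes with $G$, and $\operatorname{tr}(GP)=D_m$.

### A.2. From operators to networks

The next proof uses the fixed-point argument of Fan (1963), in the way Treil and Volberg (1994) used it for Hankel operators.

**Lemma 2.** *Let $Q\ge0$ be bounded. If $Y(Q)\ge I$ on a closed subspace of codimension at most $m$, then $(1-\alpha)R_m\le\operatorname{tr}(GQ)$.*

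**Proof.** For $k\ge0$, put $S_k=S^k$ and $S_{-k}=(S^{\mathrm T})^k$. Define $T\ge0$ by

$$(Tf,f)=\sum_{k\in\mathbb Z}\|Q^{1/2}JS_kf\|^2 .$$

The terms with $k\ge0$ sum to $(Y(Q)Jf,Jf)$. The remaining terms define a bounded form, by Young's inequality and

$$\|JS_{-k}f\|\le\langle\|\mathbf x_0\|^2\rangle^{1/2}\sum_{j\ge0}\rho^j\|f_{j+k}\|.$$

Since $S_kS=S_{k+1}$ for all $k\in\mathbb Z$, we have $S^{\mathrm T}TS=T$.

By hypothesis, $T\ge K$ on a subspace of codimension at most $m$. For all small $\varepsilon>0$, the operator $A=T+\varepsilon I-K$ is therefore invertible, and its negative spectral subspace $H_-$ has dimension at most $m$. Let $H_+$ be its positive spectral subspace. By (1),

$$S^{\mathrm T}AS-A=(1-\alpha)K\ge0 . \tag{A2}$$

Give each of $H_\pm$ the norm $|(Af,f)|^{1/2}$. The set $\mathcal C$ of contractions $H_+\to H_-$ is convex, and compact in the weak operator topology. The form $A$ is nonnegative on the graph of each $C\in\mathcal C$. Conversely, any subspace on which $A$ is nonnegative is the graph of a partially defined contraction, so it lies in the graph of some element of $\mathcal C$.

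By (A2), for each $C\in\mathcal C$ there is thus a $C'\in\mathcal C$ whose graph contains $S(\operatorname{graph}C)$. In block notation, this condition reads

$$C'(S_{++}+S_{+-}C)=S_{-+}+S_{--}C.$$

It is affine in $C'$. It is closed in $(C,C')$, because $H_-$ has finite dimension. A correspondence from a compact convex subset of a Hausdorff locally convex space to itself, with nonempty convex values and closed graph, has a fixed point (Glicksberg, 1952). We obtain an invariant subspace $\mathcal N=\operatorname{graph}C$, of codimension at most $m$, on which $K\le T+\varepsilon I$.

Take $\theta_1,\dots,\theta_n$ as in Lemma 1. Their two-sided translates are orthonormal in $\ell^2(\mathbb Z;\mathbb R^n)$, and the vectors $S_k\theta_i$ are the restrictions of these translates to $\mathbb N$. Bessel's inequality gives

$$\sum_i(T\theta_i,\theta_i)\le\|Q^{1/2}J\|_{\mathrm F}^2=\operatorname{tr}(GQ),$$

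where $\|\cdot\|_{\mathrm F}$ is the Frobenius (Hilbert–Schmidt) norm. By (4), $(1-\alpha)R_m\le\operatorname{tr}(GQ)+n\varepsilon$. Let $\varepsilon\to0$. □

Taking $Q=P$ proves $R_m\le D_m/(1-\alpha)$. It remains to prove $R_m\le60D_m$ when

$$\alpha\ge59/60\quad\text{and}\quad D_m>0,$$

which we now assume. Write $s_j=1+\alpha+\dots+\alpha^{j-1}$. We shall use

$$s_j\le j,\qquad s_3/s_2\le3/2,\qquad s_5\ge29/6,\qquad 1+\alpha^3\ge1.95 . \tag{A3}$$

### A.3. Averaging the projection

Put $P_k=U^kPU^{-k}$ and

$$Z=\frac{1+\alpha^3}{(1-\alpha^3)^3},\qquad g_k=\frac{(k+1)\alpha^{3k/2}}{\sqrt Z},\qquad X=\sum_{k\ge0}g_k^2P_k .$$

Since $\sum_{k\ge0} g_k^2=1$, we have $0\le X\le I$ and $\operatorname{tr}(I-X)=m$.

**Lemma 3.** *(a) $X\le2(1-\alpha)Y(P)$.*

*(b) There are vectors $v_\omega\in\mathcal H$ and bounded operators $Q_\omega\ge0$, indexed by a measure space, such that*

$$v_\omega v_\omega^{\mathrm T}\le Y(Q_\omega),\qquad\int v_\omega v_\omega^{\mathrm T}\,d\omega=X-X^2,\qquad\int\operatorname{tr}(GQ_\omega)\,d\omega\le14(1-\alpha)D_m .$$

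**Proof.** (a) We have $(k+1)\alpha^k\le1/(e\alpha\log(1/\alpha))\le1/(e\alpha(1-\alpha))$. Therefore

$$g_k^2\le\frac{27}{e^2\alpha^2(1+\alpha^3)}(1-\alpha)\alpha^k\le2(1-\alpha)\alpha^k .$$

(b) Because the $P_k$ are projections,

$$X-X^2=\sum_{k<l}g_k^2g_l^2(P_k-P_l)^2 . \tag{A4}$$

Since $GP=PG\ge0$, we have $\operatorname{tr}(GPP_j)=\operatorname{tr}(GP_jP)\ge0$. Expanding the square and using (A1) gives $\operatorname{tr}(G(P-P_j)^2)\le(1+\alpha^{-j})D_m$. A second use of (A1) gives

$$\operatorname{tr}\big(G(P_k-P_l)^2\big)\le(\alpha^{-k}+\alpha^{-l})D_m . \tag{A5}$$

For $j\ge1$, the operator $(P-P_j)^2$ has finite rank. Write it as a finite sum $\sum_p e_{jp}e_{jp}^{\mathrm T}$. For each complex number $u$ of modulus one, define in the complexification of $\mathcal H$

$$v=\sum_{k\ge0}g_kg_{k+j}u^kU^ke_{jp},\qquad w=(I-\alpha^3uU)v,$$

and put

$$Q=\frac{(\operatorname{Re}w)(\operatorname{Re}w)^{\mathrm T}+(\operatorname{Im}w)(\operatorname{Im}w)^{\mathrm T}}{1-\alpha^5}.$$

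Since $v=\sum_k\alpha^{3k}u^kU^kw$, the Cauchy–Schwarz inequality gives, for real $h$,

$$|(v,h)|^2\le\frac1{1-\alpha^5}\sum_{k\ge0}\alpha^k|(U^kw,h)|^2=(Y(Q)h,h). \tag{A6}$$

Our family consists of the pairs $(\operatorname{Re}v,Q)$ and $(\operatorname{Im}v,Q)$. We sum over $j$, $p$ and these two choices, and average over $u$ on the unit circle. The first assertion follows from (A6). The second follows from Parseval's identity and (A4).

For the third, put $l=k+j$ and note that $g_{-1}=0$. The coefficient of $u^kU^ke_{jp}$ in $w$ is

$$g_kg_l-\alpha^3g_{k-1}g_{l-1}=(k+l+1)\alpha^{3(k+l)/2}/Z .$$

By Parseval's identity and (A5),

$$\begin{aligned}\int\operatorname{tr}(GQ_\omega)\,d\omega&\le\frac{2D_m}{(1-\alpha^5)Z^2}\sum_{k,l\ge0}(k+l+1)^2\alpha^{2k+3l}\\&=2(1-\alpha)D_m\,\frac{s_3^3\,(s_5^2+\alpha^2s_3^2+\alpha^3s_2^2)}{s_2^3\,s_5\,(1+\alpha^3)^2}.\end{aligned}$$

Here we used the identity

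$$\sum_{k,l\ge0}(k+l+1)^2a^kb^l=\frac{(1-ab)^2+a(1-b)^2+b(1-a)^2}{(1-a)^3(1-b)^3}.$$

By (A3), the factor multiplying $2(1-\alpha)D_m$ is at most $\dfrac{(27/8)\cdot38}{(29/6)\cdot1.95^2}<7$. □

### A.4. Removing the excess dimensions

We use the restricted invertibility theorem of Spielman and Srivastava (2012), in the form stated by Marcus, Spielman, and Srivastava (2017, Theorem 1.1):

> If a nonzero real matrix $M$ has $L$ columns, and $k\le\|M\|_{\mathrm F}^2/\|M\|^2$ is a positive integer, then some $k$ columns of $M$ have Gram matrix at least $L^{-1}(\|M\|_{\mathrm F}-\sqrt k\|M\|)^2I$.

**Lemma 4.** *Suppose that $X$ has more than $m$ eigenvalues below $1/30$. Then there is a bounded $Q'\ge0$, with $\operatorname{tr}(GQ')\le36(1-\alpha)D_m$, such that $12X+Y(Q')\ge I$ on a closed subspace of codimension at most $m$.*

**Proof.** *Counting.* Since $I-X$ has finite trace, $X$ has an orthonormal eigenbasis. Let $\mathcal H_0,\mathcal H_1,\mathcal H_2$ be its spectral subspaces for $[0,1/30)$, $[1/30,1/5)$ and $[1/5,1]$. Let $X_0,X_1,X_2$ be its restrictions to them. The first two subspaces have finite dimension. Put

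$$d=\dim\mathcal H_0+\dim\mathcal H_1-m,\qquad\sigma=\operatorname{tr}(I-X_2),\qquad j=\lfloor5\sigma/4\rfloor,\qquad k=d+j .$$

Since $\operatorname{tr}(I-X)=m$ and $\dim\mathcal H_0>m$,

$$\operatorname{tr}X_0=(\dim\mathcal H_0-m)+\operatorname{tr}(I-X_1)+\sigma\ge\tfrac45d+\sigma\ge\tfrac45k .$$

As $\|X_0\|\le1/30$, it follows that $\operatorname{tr}X_0\ge24k\|X_0\|$ and

$$\Big(\sqrt{\operatorname{tr}X_0}-\sqrt{k\|X_0\|}\Big)^2\ge k\Big(\sqrt{4/5}-\sqrt{1/30}\Big)^2>0.506\,k. \tag{A7}$$

Let $v_\omega^0$ and $v_\omega^2$ be the components of $v_\omega$ in $\mathcal H_0$ and $\mathcal H_2$. Define

$$b_\omega=(I-X_0)^{-1/2}v^0_\omega,\qquad a_\omega=(12X_2-I)^{-1/2}v^2_\omega .$$

Lemma 3 gives $\int b_\omega b_\omega^{\mathrm T}d\omega=X_0$. It also gives $\int\|a_\omega\|^2d\omega\le\sigma/7$, because $t/(12t-1)\le1/7$ for $t\ge1/5$. Hence the function

$$\psi_\omega=\frac{\operatorname{tr}(GQ_\omega)}{36(1-\alpha)D_m}+\frac{\|a_\omega\|^2}{j+1}$$

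satisfies

$$\int\psi_\omega\,d\omega\le\frac7{18}+\frac4{35}<0.504 . \tag{A8}$$

*Selection.* We claim that there are indices $\omega_1,\dots,\omega_k$ and weights $r_i>0$ with

$$\operatorname{Gram}(\sqrt{r_i}\,b_{\omega_i})\ge I,\qquad\sum_ir_i\psi_{\omega_i}<1 . \tag{A9}$$

Since $\mathcal H_0$ has finite dimension, the pair $(X_0,\int\psi)$ can be approximated arbitrarily well by a finite sum $\sum_\omega\mu_\omega(b_\omega b_\omega^{\mathrm T},\psi_\omega)$ with $\mu_\omega>0$. For a large integer $p$, put $n_\omega=\lfloor p\mu_\omega\psi_\omega\rfloor+1$. Form a matrix $M$ with $n_\omega$ copies of each column $\sqrt{\mu_\omega/n_\omega}\,b_\omega$.

For a close enough approximation and large enough $p$, (A8) shows that $M$ has fewer than $0.504p$ columns. By (A7) and restricted invertibility, some $k$ of them have Gram matrix at least $\frac{0.506k}{0.504p}I$. Give each selected index the weight

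$$r=\frac{0.504p}{0.506k}\cdot\frac{\mu_\omega}{n_\omega}.$$

Since $\mu_\omega\psi_\omega/n_\omega\le1/p$, this proves (A9).

Now put

$$\tau=\frac1{j+1}\sum_ir_i\|a_{\omega_i}\|^2,\qquad Q'=\frac1{1-\tau}\sum_ir_iQ_{\omega_i}.$$

The second part of (A9) gives $\tau<1$ and $\operatorname{tr}(GQ')\le36(1-\alpha)D_m$.

*The codimension.* Let $V:\mathbb R^k\to\mathcal H$ have columns $\sqrt{r_i/(1-\tau)}\,v_{\omega_i}$, so that $VV^{\mathrm T}\le Y(Q')$. Put

$$A=I-(X_0\oplus X_1\oplus12X_2).$$

Write $n_+$ for the dimension of the positive spectral subspace of an operator. The operator $A$ is invertible, $n_+(A)=m+d$, and

$$V^{\mathrm T}A^{-1}V\ge\frac{\operatorname{Gram}(\sqrt{r_i}\,b_{\omega_i})-\operatorname{Gram}(\sqrt{r_i}\,a_{\omega_i})}{1-\tau}.$$

The second Gram matrix has trace $(j+1)\tau$, so at most $j$ of its eigenvalues exceed $\tau$. With (A9), this gives $n_+(I-V^{\mathrm T}A^{-1}V)\le j$.

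Computing the inertia of $\begin{bmatrix}A&V\\V^{\mathrm T}&I\end{bmatrix}$ from each of its two Schur complements yields

$$k+n_+(A-VV^{\mathrm T})=n_+(A)+n_+(I-V^{\mathrm T}A^{-1}V)\le m+d+j=m+k .$$

Thus $n_+(A-VV^{\mathrm T})\le m$. Since $I-12X-Y(Q')\le A-VV^{\mathrm T}$, the lemma follows. □

### A.5. End of the proof

If $X$ has at most $m$ eigenvalues below $1/30$, take $Q=60(1-\alpha)P$. Then $Y(Q)\ge30X$ by Lemma 3(a).

Otherwise, take $Q=24(1-\alpha)P+Q'$, with $Q'$ from Lemma 4. Then $Y(Q)\ge12X+Y(Q')$.

In both cases, $Y(Q)\ge I$ on a closed subspace of codimension at most $m$, and $\operatorname{tr}(GQ)\le60(1-\alpha)D_m$. Lemma 2 gives $R_m\le60D_m$. □

## Appendix B. Proof of Theorem 3

### B.1. Notations

We keep the notations of Appendix A, now with any fixed $0<\alpha<1$. For the pulse train, $x_0,\dots,x_{-m}$ is an orthonormal basis of $\mathcal H$, and $U^N=-I$. In this basis, $G$ is diagonal with entries $\alpha^k/(1-\alpha^N)$. Hence

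$$D_m=\frac{\alpha^m}{1-\alpha^N}. \tag{B1}$$

Identify $f\in\ell^2$ with $\sum_k f_k\zeta^k\in H^2$, and put $\delta=\rho^N$. The remainder of $f$ modulo $\zeta^N+\delta$ is the polynomial $p$ with coefficients $p_k=\sum_{j\ge0}(-\delta)^jf_{k+jN}$, for $0\le k\le m$. Direct calculation gives

$$Jf=\sum_{k=0}^m\rho^kp_kx_{-k},\qquad J^{\mathrm T}x_{-k}=\frac{\rho^k\zeta^k}{1+\delta\zeta^N},\qquad Kf=\frac{p(\alpha\zeta)}{1+\delta\zeta^N}. \tag{B2}$$

By Beurling's theorem, an invariant subspace of codimension $m$ has the form $BH^2$, with $B=q/q^*$. Here $q$ is a real monic polynomial of degree $m$ with zeros in the open unit disc, and $q^*(\zeta)=\zeta^mq(1/\zeta)$. From now on, $p$ is the remainder of $B$. By (4), the corresponding network has

$$E=(KB,B)=\sum_{k=0}^m\alpha^kp_k^2 . \tag{B3}$$

### B.2. Lower bound for every network

The range of $J^{\mathrm T}$ has dimension $m+1$. It therefore contains a unit vector $f=Bh$ of $BH^2$, and $\|h\|=1$. The function $(B-p)h$ has remainder zero, so it is orthogonal to $f$. Thus $(ph,f)=1$.

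Let $\tilde f$ be the truncation of $f$ to degree $m$. By (B2), $f=\tilde f/(1+\delta\zeta^N)$, so $\|f-\tilde f\|=\delta$. Also $|p|\le N/(1-\delta)$ on the unit circle. Hence $(ph,\tilde f)=1+o(1)$ as $m\to\infty$, uniformly in $B$.

By (B3) and two applications of the Cauchy–Schwarz inequality,

$$\begin{aligned}(ph,\tilde f)^2&=\Big(\sum_{k=0}^mp_k\sum_{i=0}^{m-k}h_if_{k+i}\Big)^2\\&\le E\sum_{k=0}^m\alpha^{-k}(m-k+1)\sum_{i=0}^{m-k}h_i^2f_{k+i}^2\;\le\;E\,\alpha^{-m}\max_j(j+1)\alpha^j .\end{aligned}$$

Together with Lemma 1 and (B1), this proves the lower bound in (a).

### B.3. A good network

Put $b=\alpha^{3/2}$ and

$$w=(I-bU)^{-1}x_{-m},\qquad v=(I-bU)^{-1}w,\qquad Q=\frac{ww^{\mathrm T}}{(1-\alpha^2)\|v\|^2}.$$

As in (A6), $Y(Q)\ge vv^{\mathrm T}/\|v\|^2$. Thus $Y(Q)\ge I$ on the line through $v$, which has codimension $m$.

Since $w=(1+b^N)^{-1}\sum_{k=0}^mb^kx_{k-m}$, we have $(Gw,w)\le D_m/(1-\alpha^2)$. Also $v=\sum_{k\ge0}(k+1)b^kU^kx_{-m}$. The first $N$ terms of this sum are orthogonal, and its tail tends to zero, so $\|v\|^2\to Z$. Lemma 2 now gives

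$$\limsup_{m\to\infty}\frac{R_m}{D_m}\le\frac1{(1-\alpha)(1-\alpha^2)^2Z}=\frac{s_3}{s_2}\cdot\frac{s_3^2}{s_2(1+\alpha^3)}\le\frac32\cdot\frac94 .$$

The last step uses $9s_2(1+\alpha^3)-4s_3^2=(1-\alpha)^2(5+11\alpha+5\alpha^2)\ge0$. This completes (a).

### B.4. Uniqueness of the solution

For the delay line, $\Sigma=\operatorname{diag}(1,\alpha,\dots,\alpha^m)$. It is therefore a solution, with $E=\alpha^m$, and (B1) gives the stated ratio.

Now let $W$ be any solution. The least eigenvalue of $\Sigma$ is $E\ge(1-\alpha)D_m>0$. Hence $F^{\mathrm T}KF=W\Sigma W^{\mathrm T}$ is invertible, and $F$ is injective. By (3), $W_y^{\mathrm T}$ then has no eigenvalue of modulus one, so $F$ is an isometry. Write $(\operatorname{range}F)^\perp=BH^2$. It suffices to show that $B=\zeta^m$.

The map $F_+$ of Section 4.1 is an isometry onto $(\zeta BH^2)^\perp$, and $F_+W^{\mathrm T}=F$. It therefore sends a unit vector orthogonal to the rows of $W$ to $\pm B$. At a solution, that vector is an eigenvector of $\Sigma$. It follows that $F^{\mathrm T}KB=0$, that is, $KB\in BH^2$.

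By (B2), $q$ divides $p(\alpha\zeta)$. Comparing degrees, we get $p(\zeta)=c\,\zeta^mq^*(\alpha/\zeta)$ for a real constant $c$. The functions $B$ and $p$ agree at the points $\zeta=\rho u$ with $u^N=-1$. At these points,

$$q^*(\bar u/\rho)=c\,|q^*(\rho u)|^2 .$$

Write $q^*(\rho u)=\sum_{j=0}^m\eta_ju^j$, so that $\eta_0=1$. Extend $\eta$ by zero, and put $\gamma_j=\sum_l\eta_l\eta_{l+j}$. Using $u^j=-\bar u^{N-j}$ and comparing the coefficients of $1,\bar u,\dots,\bar u^m$, we obtain

$$c\gamma_0=1,\qquad\eta_j=c\,\alpha^j(\gamma_j-\gamma_{N-j})\quad(1\le j\le m). \tag{B4}$$

Thus $0<c\le1$. Since $|\gamma_j|\le\gamma_0$, we also have $|\eta_j|\le2\alpha^j$. Put $\nu=\sum_l|\eta_l|$ and $M_j=\sup_{i\ge j}|\eta_i|$, so that

$$|\gamma_j|\le\nu M_j . \tag{B5}$$

Suppose that solutions with $M_1>0$ exist for arbitrarily large $m$. By the geometric bound on $\eta_j$, we may pass to a subsequence along which $\eta$ converges in $\ell^1$ and $c$ converges. For fixed $j$, (B5) gives $\gamma_{N-j}\to0$. The limit therefore satisfies $\eta_j=c\alpha^j\gamma_j$ for all $j\ge1$.

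For the limit, (B5) gives $M_j\le\alpha^j\nu M_j$, so only finitely many coefficients are nonzero. If the last one had index $d\ge1$, we would have $\gamma_d=\eta_d$ and $\eta_d=c\alpha^d\eta_d$, which is impossible. Hence the limit is $(1,0,0,\dots)$, and $\nu\to1$ along the subsequence.

Return to finite $m$. By (B4) and (B5),

$$|\eta_j|\le2\nu\alpha^{N/2}M_1\qquad(j\ge N/2).$$

Inserting this bound into (B5) for $\gamma_{N-j}$ gives

$$|\eta_j|\le\alpha\nu\,(1+2\nu\alpha^{N/2})M_1\qquad(1\le j<N/2).$$

Both factors multiplying $M_1$ are eventually smaller than one, which contradicts $M_1>0$. So, for all large $m$, every solution has $q^*=1$ and $B=\zeta^m$. □
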